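# Well-Supported Correlated Equilibria with Near-Linear Queries and Polylogarithmic Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

A correlated equilibrium is *well-supported* if every recommendation it can make, however rare, is nearly a best response. In games with a fixed number of players and $A$ actions each, equilibria that are only good on average can be learned from $A\cdot\mathrm{polylog}\,A$ payoff queries. We prove the same bound for well-supported equilibria, at every fixed accuracy and under bandit noise. Players who know only their own payoffs can also agree on such an equilibrium by exchanging $\mathrm{polylog}\,A$ bits. Our algorithm resembles a stepwise scheme from safe reinforcement learning. It first expands a set of evaluated strategy profiles until best responses point back into the set, and then solves a small linear program inside the set. The number of evaluated profiles is exponential in a power of the inverse accuracy, and we show that exponential growth is necessary for algorithms that rely on approximate evaluations.

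## 1. Introduction

A mediator often has to advise agents whose payoffs it must first learn. A navigation service, for instance, recommends routes and observes travel times. Drivers will follow the advice if, knowing only their own recommendation, they gain little by ignoring it.

Standard learning algorithms guarantee this only on average. They may occasionally issue a recommendation that is plainly bad. Its recipient will deviate, which can spoil other recommendations in turn. A *well-supported correlated equilibrium* (WSCE) excludes this by requiring near-optimality of every recommendation.

We ask whether this stronger guarantee can be obtained after examining only a tiny part of a game with many actions. The answer is yes for every fixed number of players and every fixed accuracy.

**Related work.** Minimizing swap regret yields an approximate correlated equilibrium (CE) in the average sense (Blum & Mansour, 2007). Dagan et al. (2024) and Peng & Rubinstein (2024) arranged no-regret learners in a tree. At fixed accuracy, this gives an approximate CE with near-linear queries and polylogarithmic communication. These are the closest results to ours, but they do not bound the regret of each recommendation.

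The distinction can be expensive. For $N$ players with two actions each, Goldberg & Roth (2016) showed that $O(\log N)$ queries suffice for an approximate CE, whereas a WSCE requires $\Omega(N)$. An exact CE can be found with communication polynomial in $N$ and $A$ (Hart & Mansour, 2010).

For two players, a well-supported Nash equilibrium is a WSCE. One can be found with near-linear queries when the allowed error exceeds $1/2$ (Deligkas et al., 2023). For small constant error, however, Nash equilibria require $A^{2-o(1)}$ communication (Göös & Rubinstein, 2018). To our knowledge, no near-linear query bound or polylogarithmic protocol was known for a WSCE with small constant error.

Wu et al. (2022) showed that an approximate CE can consist entirely of iteratively dominated play. Wang et al. (2023) learn an $\epsilon$-CE that avoids actions iteratively dominated with margin $\Delta$. They use $\tilde O(LNA/\Delta^2+NA^2/\min\{\epsilon,\Delta\}^2)$ samples, where $L$ is the number of elimination rounds.

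Our design has a parallel in safe exploration. Building on Turchetta et al. (2016) and Sui et al. (2018), Wachi & Sui (2020) expand a region whose states are reachable and returnable, and then optimize within it. They end the expansion early, once the solution of an auxiliary problem no longer leaves the region. We transfer this terminology to games, without using their theorems.

**Our contributions.** For fixed $N$ and $\epsilon$, we find an $\epsilon$-WSCE with $A\cdot\mathrm{polylog}\,A$ noisy queries, which is optimal up to the polylogarithmic factor. The same algorithm is a protocol with $\mathrm{polylog}\,A$ communication. We also prove that the number of evaluations must grow exponentially in $1/\epsilon$.

The tree of learners and its telescoping regret bound are due to Dagan et al. and Peng & Rubinstein. Seeding and clipping exponential weights to avoid dominated actions follows Wang et al. Sparsification by sampling follows Lipton et al. (2003). The new ingredients are a quantitative notion of returnability, a contraction property of the tree (Lemma 5), and their combination with a stopping rule.

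## 2. Problem Statement

A game has $N\ge2$ players, each with action set $[A]=\{1,\dots,A\}$, where $A\ge2$. The payoffs are $u_i:[A]^N\to[0,1]$. A *profile* $x=(x_1,\dots,x_N)$ consists of independent mixed strategies, and payoffs extend to profiles by expectation.

A distribution $\Pi$ on $[A]^N$ is an **$\epsilon$-WSCE** if, for every player $i$ and all actions $a,a'$,
$$
\sum_{a_{-i}}\Pi(a,a_{-i})\,\bigl[u_i(a',a_{-i})-u_i(a,a_{-i})-\epsilon\bigr]\le0 .
$$
Thus each recommended action has conditional regret at most $\epsilon$. An $\epsilon$-CE bounds only the average of these conditional regrets. Given $\epsilon\in(0,1)$ and $\delta\in(0,1/2]$, our goal is to output an $\epsilon$-WSCE with probability at least $1-\delta$.

**Difficulties.** It does not suffice to compute an accurate CE and delete its bad recommendations. Consider a symmetric two-player game with actions $1,\dots,\ell$ and $\star$. Action $\star$ always pays $1/2$. Action $j$ pays $1$ against $j-1$ and $0$ otherwise.

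Under the uniform distribution on ordered pairs of consecutive numbers, only recommendation $1$ has positive regret. This distribution is therefore an $O(1/\ell)$-CE. Yet in any distribution, the smallest number recommended to either player earns $0$. Hence $(\star,\star)$ is the only $\epsilon$-WSCE for $\epsilon<1/2$. The deletions cascade through the entire support, however accurate the CE was.

**Assumptions.** We assume nothing about the game beyond bounded payoffs, and we consider two access models.

- *Queries.* A query at a pure profile returns, for each player, a value in $[0,1]$ whose mean is that player's payoff. Noise is independent across queries. Exact queries are a special case.
- *Communication.* Player $i$ knows $u_i$, has private randomness, and may broadcast bits. At the end, every player must know the whole output distribution.

## 3. Background

**Parameters.** Set
$$
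\alpha=1/\lceil 10/\epsilon\rceil,\qquad \theta=\alpha/N,\qquad \kappa=N/\alpha^2,\qquad K=2\kappa+1 .
$$
Let $d$ be the least positive integer with $d\ge112N\kappa^2(1+\ln(1+d))$. Then $d=O(N^3\epsilon^{-4}\log(N/\epsilon))$. Finally, set
$$
\eta=1/d,\quad w=\lceil (d/\alpha)\ln(Ad)\rceil,\quad m=wd,\quad T=4m^{K+d},\quad n=\lceil d^2\ln(5TNA/\delta)\rceil .
$$

**Evaluated states.** To *evaluate* a profile $x$ is to obtain, for each player, an estimate $v_i^s\in[0,1]^A$ of the vector $u_i(\cdot,x_{-i})$. Every evaluation creates a new *state* $s$, even if the profile was evaluated before. The evaluation is *$\xi$-accurate* if every coordinate has error at most $\xi$.

For a distribution $\mu$ on states, define
$$
v_i^\mu=\sum_s\mu(s)v_i^s,\qquad
\mathrm{gap}_i(a;\mu)=\max_{a'}v_i^\mu(a')-v_i^\mu(a),\qquad
\mathrm{Reg}_i(x;\mu)=\sum_a x_i(a)\,\mathrm{gap}_i(a;\mu).
$$
Let $\mathrm{Reg}=\sum_i\mathrm{Reg}_i$. Let $\mathrm{Reg}^+$ be the same sum with each term rounded up to a multiple of $\eta$.

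**Reachability.** A profile $x$ is *reachable* from a distribution $\beta$ on states if $\mathrm{gap}_i(a;\beta)\le\alpha$ whenever $x_i(a)>0$. We then call $\beta$ a *belief* for $x$.

Reachable profiles are produced by a *responder*. It starts from a distribution $\mu_0$ and runs for $m$ rounds. In round $j$ it forms
$$
\beta_j=\frac{w\mu_0+\mu_1+\dots+\mu_{j-1}}{w+j-1},\qquad
\tilde x_{j,i}(a)\propto\exp\bigl(\eta(w+j-1)\,v_i^{\beta_j}(a)\bigr). \tag{1}
$$
Let $x_{j,i}$ be $\tilde x_{j,i}$ conditioned on $\mathrm{gap}_i(a;\beta_j)\le\alpha$. The responder proposes $x_j$ with belief $\beta_j$. It is then fed a distribution $\mu_j$, which may depend on $x_j$.

**Lemma 1.** *Let $\bar\mu=\frac1m\sum_{j=1}^m\mu_j$. For every player $i$,*
$$
\frac1m\sum_{j=1}^m\langle x_{j,i},v_i^{\mu_j}\rangle\ \ge\ \max_a v_i^{\bar\mu}(a)-4\eta .
$$

**Returnability.** We repair a bad recommendation by also issuing it in the states where it is nearly optimal. Only a small share of each state's probability can be used in this way, since the other players' payoffs must remain almost unchanged.

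Suppose each state $s$ carries a profile $\hat x^s$, and let $\mu,\nu$ be nonnegative measures on states. We say that $\mu$ *returns to* $\nu$ if there are *repairs* $e_i(s,a)\ge0$ satisfying
$$
\sum_a e_i(s,a)\le\theta\,\nu(s)\qquad\text{for all } i,s, \tag{2}
$$
$$
\sum_s\bigl[\mu(s)\hat x_i^s(a)+e_i(s,a)\bigr]\bigl[v_i^s(a')-v_i^s(a)-2\alpha\bigr]\le0\qquad\text{for all } i,a,a'. \tag{3}
$$
This relation is preserved under nonnegative linear combinations.

Suppose a probability distribution $\mu$ returns to some $\nu\le\mu$. For each $i$ and $s$, increase $e_i(s,\cdot)$ at a maximizer of $v_i^s$ until its total is exactly $\theta\mu(s)$. On the support of $\mu$, define
$$
q_i^s=\frac{\hat x_i^s+e_i(s,\cdot)/\mu(s)}{1+\theta},\qquad
\Pi=\sum_s\mu(s)\,q_1^s\otimes\dots\otimes q_N^s . \tag{4}
$$

**Lemma 2.** *If also $\|v_i^s-u_i(\cdot,\hat x_{-i}^s)\|_\infty\le3\alpha$ for all $i$ and $s$, then $\Pi$ is an $\epsilon$-WSCE.*

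Both lemmas are proved in Appendix B.

## 4. Algorithm

Algorithm 1 has two steps. The first expands the set of states and makes all the evaluations. The second finds weights on these states under which every repair fits inside the set. Ties are broken by a fixed public rule.

**Algorithm 1**

```
// Step 1: expansion
 1  SEARCH(uniform profile, K)

 2  procedure SEARCH(x, k)
 3      evaluate x, creating a state s          // the anchor of this call
 4      y_0 <- GROW(s)
 5      if k = 0 then return y_0
 6      start a responder from y_0
 7      for j = 1, ..., m
 8          receive its proposal x_j
 9          y_j <- SEARCH(x_j, k-1), and feed y_j to the responder
10      y <- (y_1 + ... + y_m) / m
11      if Reg+(x; y) <= alpha^2 then end Step 1 with s* = s, y* = y
12      return the y_j, 1 <= j <= m, that maximizes Reg+(x; y_j)

// Step 2: equilibrium inside the evaluated set
13  sparsify the profiles created by the call that ended Step 1
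14  solve the linear program (7) and output (4)
```

### 4.1 Expansion of the Evaluated Set (Step 1)

The routine $\mathrm{GROW}(s)$ traverses a complete $m$-ary tree of depth $d$ in depth-first order. Each non-root vertex $c$ receives a profile $x_c$ and a belief $\beta_c$. Each vertex $b$ receives a distribution $\mu_b$ on states.

- At an internal vertex $b$, start a fresh responder from the point mass $\mathbf 1_s$. Assign its $j$-th proposal and belief to the child $bj$. Process that child's subtree, and feed $\mu_{bj}$ to the responder. Finally, set $\mu_b=\frac1m\sum_j\mu_{bj}$.
- At a leaf $b$, evaluate the profile in which each player uses the average of their $d$ strategies on the path to $b$. Let $\mu_b$ be the point mass on the new state.

The routine returns $\mu_\varnothing$, where $\varnothing$ is the root.

We write $c\succ b$ if $c$ is a proper descendant of $b$, and $|b|$ for the depth of $b$. For $c\succeq b$, let $\pi(c\mid b)=m^{|b|-|c|}$. This is the probability that a uniformly random descent from $b$ passes through $c$.

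### 4.2 Equilibrium Inside the Evaluated Set (Step 2)

Keep only the anchors and trees created by the call that ended Step 1, including its subcalls. A *node* is a kept anchor or a non-root vertex of a kept tree.

Every anchor other than $s^*$ has the belief with which its profile was proposed. Give $s^*$ the belief $y^*$, and condition each player's strategy at $s^*$ on $\mathrm{gap}_i(a;y^*)\le\alpha$. By line 11 and Markov's inequality, this removes probability at most $\alpha$, summed over the players. The vectors $v_i^{s^*}$ are left unchanged.

Now every node $c$ has a profile $x_c$ that is reachable from a belief $\beta_c$ on kept states.

**Sparsification.** For each node $c$ and player $i$, draw $n$ independent actions from $x_{c,i}$. Let $\hat x_{c,i}$ be their empirical distribution. The profile $\hat x_c$ is still reachable from $\beta_c$. For an anchor $s$, put $\hat x^s=\hat x_s$. For a leaf state $s$, let $\hat x^s_i$ be the average of the $\hat x_{c,i}$ along its path.

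For a non-root tree vertex $c$, let $g_{c,i}(a)$ be $\mathrm{gap}_i(a;\mu_c)$ rounded up to a multiple of $\eta$. Put
$$
r(c)=\max_i\langle\hat x_{c,i},g_{c,i}\rangle .
$$

**The linear program.** Form a finite list $\mathcal G$ of pairs of measures. Each kept anchor $s$ contributes
$$
(\mathbf 1_s,\ \kappa\beta_s). \tag{5}
$$
Each vertex $b$ of each kept tree contributes $(\mu_b,\nu_b)$, where
$$
\nu_b=\frac{\kappa}{d}\Bigl[\ \sum_{\varnothing\prec c\preceq b}\beta_c+\sum_{c\succ b}\pi(c\mid b)\,r(c)\,\beta_c\Bigr]. \tag{6}
$$
In every pair, the first measure returns to the second. Lemma 4 gives the repairs explicitly.

We find a probability vector $t$ on $\mathcal G$ such that, state by state,
$$
\sum_{(\mu,\nu)\in\mathcal G}t_{\mu,\nu}\,\nu\ \le\ \sum_{(\mu,\nu)\in\mathcal G}t_{\mu,\nu}\,\mu . \tag{7}
$$
We then combine the pairs and their repairs with weights $t$, and output (4).

### 4.3 Early Stopping of the Expansion

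Expanding until no new best response appears could require a number of evaluations proportional to $A$. Line 11 asks for less. It stops as soon as one anchor is nearly a best response to the states grown from it. As in Wachi & Sui (2020), the signal to stop is that an optimizer points back into the explored region.

The rule must fire within depth $K$. Each failed test raises the regret of the anchor against the returned distribution, and this regret is at most $N$. The harder fact is that one successful test makes the whole system (7) feasible.

## 5. Theoretical Results

Theorem 1 shows that the algorithm stops and that its output is correct. Theorem 2 converts this into query and communication bounds. Theorem 3 addresses the dependence on $\epsilon$.

### 5.1 Equilibrium Guarantee and Completeness

**Theorem 1.** *Step 1 always ends at line 11, after at most $T$ evaluations. Suppose these evaluations are $\alpha$-accurate. Then, with probability at least $1-3\delta/5$ over the sampling in Step 2, the following hold together:*

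- *the linear program (7) is feasible;*
- *the output is an $\epsilon$-WSCE;*
- *each player has at most $T(n+1)$ actions in its support.*

The proof is in Appendices C–E. Its idea is as follows. If (7) is infeasible, duality gives nonnegative prices on states such that, in every pair, the second measure costs more than the first. Under these prices, proposing a reachable profile can multiply the price by $\kappa$. We show that growing a tree divides it by at least $\kappa$. Consequently, $y^*$ costs at most $1/\kappa$ times the price of $s^*$. This contradicts the pair (5) for $s^*$.

The division by $\kappa$ is the main step. Small average regret does not imply it, because the regret could be concentrated where prices are high. We use the stronger fact that the total regret is bounded below *every* vertex.

### 5.2 Query and Communication Complexity

**Theorem 2.** *There is a bound*
$$
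Q=\bigl(N\epsilon^{-1}\ln A\bigr)^{O(N^3\epsilon^{-4}\log(N/\epsilon))}
$$
*such that, in every game, an $\epsilon$-WSCE can be found with probability at least $1-\delta$ using either $A\,Q\ln(1/\delta)$ noisy payoff queries or $Q\ln(1/\delta)$ bits of communication.*

For fixed $N$ and $\epsilon$, the quantity $Q$ is polylogarithmic in $A$. Conversely, $\Omega(A)$ queries are necessary, since a player may have one hidden action that pays $1$ while all others pay $0$.

An $\epsilon$-WSCE with $\epsilon<\Delta$ never recommends an action that is iteratively dominated with margin $\Delta$. Otherwise, the recommended action eliminated earliest would have conditional regret at least $\Delta$. Theorem 2 therefore also gives a rationalizable CE in the sense of Wang et al. (2023). For fixed $N$, $\epsilon$ and $\Delta$, it improves their sample bound from quadratic to near-linear in $A$, whatever the value of $L$.

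### 5.3 Dependence on the Accuracy

**Theorem 3.** *Let $D\ge1$ be an integer, $\epsilon<1/(2D+1)$, $\xi\in(0,1]$ and $A\ge14\cdot4^D/\xi$. Consider a randomized algorithm that accesses a two-player game only through evaluations, and makes fewer than $2^D$ of them. There are a game and a $\xi$-accurate way of answering under which it outputs an $\epsilon$-WSCE with probability at most $1/2$.*

Take $\xi=\alpha$ and a suitable $A=\exp(\Theta(1/\epsilon))$. The necessary number of evaluations then lies between $\exp(\Omega(1/\epsilon))$ and $\exp(\tilde O(1/\epsilon^4))$. Theorem 3 concerns the evaluation model of Theorem 1. It is not a lower bound for arbitrary query algorithms or protocols.

## 6. Conclusion

For a fixed number of players and fixed accuracy, requiring every recommendation to be nearly optimal costs at most a polylogarithmic factor in queries, and communication remains polylogarithmic. The method expands a set of reachable profiles, stops when one of them is returned to, and repairs all remaining errors inside the set.

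Our exponents are too large for practical use, and we report no experiments. We have not determined the optimal exponent in $1/\epsilon$, or whether $N$ can be removed from the exponent.

# Appendices

## A. Definitions and Standard Facts

For a function $p$ and a measure $\mu$ on states, write $p(\mu)=\sum_sp(s)\mu(s)$. Put $R=7N$ and $H=1+\ln(1+d)$. The parameters satisfy
$$
d\ge16\kappa^2RH,\qquad \kappa\theta=1/\alpha,\qquad w=\eta m,\qquad 6N\eta\le\alpha^2/2,\qquad \eta^2\le\alpha^2/N .
$$

We use three standard facts.

1. **Hoeffding's lemma.** If $X\in[0,1]$, then $\ln\mathbb E e^{\eta X}\le\eta\,\mathbb EX+\eta^2/8$.
2. **Bounded differences.** Suppose $f$ is a function of independent variables, and changing the $k$-th variable changes $f$ by at most $c_k$. Then $\Pr[f-\mathbb Ef\ge z]\le\exp(-2z^2/\sum_kc_k^2)$ for $z>0$.
3. **Minimax.** For finitely many vectors in $\mathbb R^S$, either some convex combination is coordinatewise nonnegative, or some probability vector on $S$ has strictly negative inner product with all of them.

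## B. Preliminary Lemmas

**Proof of Lemma 1.** Fix a player and omit the index. The distributions $\tilde x_j$ are exponential weights with rate $\eta$ and prior $\tilde x_1$. The prior satisfies $\tilde x_1(a)\ge e^{-\eta w}/A$. Applying Hoeffding's lemma to the successive normalizing constants gives, for every $a$,
$$
\sum_jv^{\mu_j}(a)-\sum_j\langle\tilde x_j,v^{\mu_j}\rangle
\le\frac{\ln(1/\tilde x_1(a))}{\eta}+\frac{\eta m}{8}
\le d\ln A+w+\frac{\eta m}8\le3\eta m .
$$
The last inequality uses $d\ln A\le w=\eta m$.

An action with $\mathrm{gap}(a;\beta_j)>\alpha$ has $\tilde x_j(a)\le e^{-\eta w\alpha}\le\eta/A$. Conditioning therefore moves $\tilde x_j$ by at most $\eta$ in total variation, which costs at most $\eta$ per round. ∎

**Proof of Lemma 2.** Adding mass at a maximizer of $v_i^s$ adds only nonpositive terms to (3). Dividing (3) by $1+\theta$ gives
$$
\sum_s\mu(s)q_i^s(a)\bigl[v_i^s(a')-v_i^s(a)-2\alpha\bigr]\le0 .
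$$
Each $q_j^s$ is within total variation $\theta$ of $\hat x_j^s$. Hence $\|v_i^s-u_i(\cdot,q_{-i}^s)\|_\infty\le3\alpha+N\theta=4\alpha$, and
$$
\sum_s\mu(s)q_i^s(a)\bigl[u_i(a',q_{-i}^s)-u_i(a,q_{-i}^s)-10\alpha\bigr]\le0 .
$$
Given $s$, the recommendations are independent. This is therefore the defining inequality of a $10\alpha$-WSCE, and $10\alpha\le\epsilon$. ∎

## C. Returnability

Let $\mathcal E$ be the event that, for every player $i$ and every non-root vertex $c$ of a kept tree,
$$
\mathrm{Reg}_i(\hat x_c;\mu_c)\le\mathrm{Reg}_i(x_c;\mu_c)+\eta .
$$

**Lemma 3.** *On $\mathcal E$, every vertex $b$ of every kept tree satisfies $\sum_{c\succ b}\pi(c\mid b)\,r(c)\le R$.*

*Proof.* Let $M_i(c)=\max_av_i^{\mu_c}(a)\in[0,1]$. At an internal vertex $c$, Lemma 1 gives
$$
\frac1m\sum_j\mathrm{Reg}_i(x_{cj};\mu_{cj})\le\frac1m\sum_jM_i(cj)-M_i(c)+4\eta .
$$
Multiply by $\pi(c\mid b)$ and sum over internal vertices $c\succeq b$. The $M_i$ terms telescope, so
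$$
\sum_{c\succ b}\pi(c\mid b)\,\mathrm{Reg}_i(x_c;\mu_c)\le1+4\eta d=5 .
$$
Sampling and rounding each add at most $\eta$ per level. Thus $\sum_{c\succ b}\pi(c\mid b)\langle\hat x_{c,i},g_{c,i}\rangle\le7$. Finally, bound the maximum over players in $r(c)$ by their sum. ∎

**Lemma 4.** *For every $(\mu,\nu)\in\mathcal G$, the measure $\mu$ returns to $\nu$.*

*Proof.* We split $\mu$ into pieces. A piece consists of a node $c$, a weight $\omega_c$, a distribution $\sigma_c$ on states, and functions $G_{c,i}\ge\mathrm{gap}_i(\cdot\,;\sigma_c)$.

| Pair | Node $c$ | $\omega_c$ | $\sigma_c$ | $G_{c,i}$ |
|---|---|---|---|---|
| (5) | the anchor $s$ | $1$ | $\mathbf 1_s$ | $1$ |
| (6) | $\varnothing\prec c\preceq b$ | $1/d$ | $\mu_b$ | $1$ |
| (6) | $c\succ b$ | $\pi(c\mid b)/d$ | $\mu_c$ | $g_{c,i}$ |

By the definitions of $\hat x^s$ and $\nu$,
$$
\mu(s)\hat x_i^s(a)=\sum_c\omega_c\,\sigma_c(s)\,\hat x_{c,i}(a),\qquad
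\nu=\kappa\sum_c\omega_c\max_i\langle\hat x_{c,i},G_{c,i}\rangle\,\beta_c .
$$
Define the repairs by
$$
e_i(s,a)=\frac1\alpha\sum_c\omega_c\,\beta_c(s)\,\hat x_{c,i}(a)\,G_{c,i}(a).
$$
Since $\kappa\theta=1/\alpha$, condition (2) holds.

If $\hat x_{c,i}(a)>0$, reachability gives $v_i^{\beta_c}(a')-v_i^{\beta_c}(a)\le\alpha$. The contribution of piece $c$ and its repair to (3) is therefore at most
$$
\omega_c\,\hat x_{c,i}(a)\Bigl[G_{c,i}(a)+\frac{G_{c,i}(a)}{\alpha}(\alpha-2\alpha)\Bigr]=0 .
$$
Summing over the pieces proves (3). ∎

**Lemma 5 (contraction).** *Assume $\mathcal E$, and consider the tree grown from a kept anchor $s$. Let $p\ge0$ be a function on states with $p(\mu_b)\le p(\nu_b)$ at every vertex $b$ of this tree. Then $\kappa\,p(\mu_\varnothing)\le p(s)$.*

*Proof.* Write
$$
p_0=p(s),\qquad P(b)=p(\mu_b),\qquad \lambda(c)=\kappa\,p(\beta_c),\qquad F(b)=\frac1d\sum_{\varnothing\prec c\preceq b}\lambda(c).
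$$
The hypothesis reads
$$
P(b)\le F(b)+\frac1d\sum_{c\succ b}\pi(c\mid b)\,r(c)\,\lambda(c). \tag{8}
$$

*An average bound on $\lambda$.* For an internal vertex $c$, formula (1) gives
$$
p(\beta_{cj})\le\frac{wp_0+mP(c)}{w+j-1}.
$$
Also $\sum_{j=1}^m1/(w+j-1)\le H$. Therefore
$$
\frac1m\sum_j\lambda(cj)\le\kappa H\bigl(P(c)+p_0/d\bigr).
$$
On each level of the subtree of $b$, the average of $P$ equals $P(b)$. Summing over at most $d$ levels gives
$$
\frac1d\sum_{c\succ b}\pi(c\mid b)\,\lambda(c)\le\kappa H\bigl(P(b)+p_0/d\bigr). \tag{9}
$$

*The induction.* We prove, from the leaves upward, that
$$
P(b)\le2F(b)+p_0/\kappa. \tag{10}
$$
At a leaf this follows from (8). Let $b$ be internal, and assume (10) for all its proper descendants.

*A pointwise bound on $\lambda$.* Fix an internal vertex $c\succeq b$ and set $\Lambda=4\kappa F(c)+2\kappa p_0$. We claim that $\lambda(cj)\le\Lambda$ for every $j$.

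Suppose this holds for all $j'<j$. Then (10) gives $P(cj')\le2F(c)+2\Lambda/d+p_0$ for these $j'$. The belief $\beta_{cj}$ is a mixture of $\mathbf 1_s$ and the corresponding $\mu_{cj'}$. Since $d\ge4\kappa$,
$$
\lambda(cj)\le\kappa\bigl(2F(c)+p_0+2\Lambda/d\bigr)\le\Lambda .
$$
This proves the claim. Expanding $F$ at the parent, every $c\succ b$ satisfies
$$
\lambda(c)\le2\kappa p_0+4\kappa F(b)+\frac{4\kappa}d\sum_{b\prec c'\prec c}\lambda(c'). \tag{11}
$$

*Combining the bounds.* Exchange the order of summation, and then apply Lemma 3 at each $c'$:
$$
\begin{aligned}
\frac1d\sum_{c\succ b}\pi(c\mid b)r(c)\sum_{b\prec c'\prec c}\lambda(c')
&=\frac1d\sum_{c'\succ b}\pi(c'\mid b)\lambda(c')\sum_{c\succ c'}\pi(c\mid c')r(c)\\
&\le R\kappa H\bigl(P(b)+p_0/d\bigr).
\end{aligned}
$$
The last line also uses (9). This exchange is a classical device in martingale inequalities (see Garsia, 1973).

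Substitute (11) into (8) and apply Lemma 3 at $b$. We obtain
$$
P(b)\le\Bigl(1+\frac{4\kappa R}d\Bigr)F(b)+\frac{2\kappa R}d\,p_0+\frac{4\kappa^2RH}d\Bigl(P(b)+\frac{p_0}d\Bigr).
$$
Because $d\ge16\kappa^2RH$, the right side is at most $\frac54F(b)+\frac14P(b)+\frac{p_0}{4\kappa}$. Rearranging proves (10).

At the root, $F(\varnothing)=0$, so (10) is the desired inequality. ∎

## D. Early Stopping

**Lemma 6.** *Step 1 ends at line 11, having created at most $T$ states and at most $T$ nodes.*

*Proof.* We show by induction that, if $\mathrm{SEARCH}(x,k)$ returns a distribution $y'$, then $\mathrm{Reg}(x;y')\ge k\alpha^2/2$. This is trivial for $k=0$.

Let $k\ge1$, and let $y$ be the average in line 10. The test in line 11 failed, so $\mathrm{Reg}(x;y)>\alpha^2-N\eta$. By the induction hypothesis and Lemma 1,
$$
\begin{aligned}
\frac1m\sum_j\mathrm{Reg}(x;y_j)
&=\frac1m\sum_j\mathrm{Reg}(x_j;y_j)+\sum_i\Bigl[\frac1m\sum_j\langle x_{j,i},v_i^{y_j}\rangle-\langle x_i,v_i^y\rangle\Bigr]\\
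&\ge(k-1)\alpha^2/2+\mathrm{Reg}(x;y)-4N\eta .
\end{aligned}
$$
Selecting by rounded regret in line 12 loses at most a further $N\eta$. Since $6N\eta\le\alpha^2/2$, the claim follows.

Regret is at most $N$, whereas $K\alpha^2/2>N$. The initial call thus cannot return, and some call must end Step 1.

There are at most $2m^K$ calls. Each creates at most $2m^d$ states and $2m^d$ nodes, including its anchor. ∎

**Lemma 7.** *On $\mathcal E$, the linear program (7) is feasible.*

*Proof.* Suppose not. By minimax, there is $p\ge0$ on the kept states with $p(\mu)<p(\nu)$ for all $(\mu,\nu)\in\mathcal G$.

We claim that, in every kept call with anchor $s$, each $y_j$ satisfies $\kappa\,p(y_j)\le p(s)$. We use induction on $k$, and within a call on $j$. For $j=0$, the claim is Lemma 5.

For $j\ge1$, let $s_j$ be the anchor of the $j$-th subcall. Its belief is a mixture of $y_0,\dots,y_{j-1}$. Its pair (5) therefore gives
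$$
p(s_j)<\kappa\,p(\beta_{s_j})\le p(s).
$$
The subcall returns one of its own distributions $y_0,\dots,y_m$. Induction on $k$ gives $\kappa\,p(y_j)\le p(s_j)$, which proves the claim.

Averaging in the call that ended Step 1 yields $\kappa\,p(y^*)\le p(s^*)$. But $(\mathbf 1_{s^*},\kappa y^*)$ belongs to $\mathcal G$, so $p(s^*)<\kappa\,p(y^*)$. This is a contradiction. ∎

## E. Main Theoretical Results

**Proof of Theorem 1.** Lemma 6 gives the first statement. Condition on the outcome of Step 1, with all evaluations $\alpha$-accurate.

Let $x^s$ be the profile at a kept state $s$, after the conditioning at $s^*$ and before sparsification. The conditioning changes payoffs by at most $\alpha$. Thus
$$
\|v_i^s-u_i(\cdot,x_{-i}^s)\|_\infty\le2\alpha .
$$

Samples are independent across players, so $\mathbb E\,u_i(a,\hat x_{-i}^s)=u_i(a,x_{-i}^s)$. Each opponent's strategy is an average of $\ell$ independent point masses, where $\ell\in\{n,nd\}$. Changing one sample changes the payoff by at most $1/\ell$. By bounded differences,
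$$
\Pr\bigl[\,|u_i(a,\hat x_{-i}^s)-u_i(a,x_{-i}^s)|>\alpha\,\bigr]\le2e^{-2n\alpha^2/N}\le2e^{-2n\eta^2}.
$$
Similarly, each inequality defining $\mathcal E$ fails with probability at most $e^{-2n\eta^2}$. The total failure probability is at most $3TNAe^{-2n\eta^2}\le3\delta/5$.

Outside this failure event, Lemma 7 gives a solution of (7). By Lemma 4, the probability distribution on the right side of (7) returns to the measure on its left side. The accuracy hypothesis of Lemma 2 also holds, so the output is an $\epsilon$-WSCE.

Each player uses only sampled actions, at most $n$ per node, and one maximizer per state. This gives the support bound. ∎

**Proof of Theorem 2.** To evaluate $x$, draw $n$ independent pure profiles $a^1,\dots,a^n$ from $x$. Let $v_i^s(a)$ be the average of player $i$'s payoffs at $(a,a_{-i}^t)$ over $t=1,\dots,n$.

Conditional on the past, each coordinate has error greater than $\alpha$ with probability at most $2e^{-2n\alpha^2}$. This holds for exact and for noisy payoffs. All evaluations are therefore $\alpha$-accurate except with probability $2\delta/5$. Together with Theorem 1, the success probability is at least $1-\delta$.

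*Queries.* Each evaluation uses $NAn$ queries, and Step 2 uses none. The total is at most $NATn$.

*Communication.* Player $i$'s strategies depend only on the vectors $v_i^s$ and on publicly known distributions over states. It suffices for each player to broadcast:

- $n$ sampled actions for each evaluation, after which player $i$ computes $v_i^s$ privately;
- the rounded regrets used in lines 11 and 12;
- the actions sampled in Step 2, with their rounded gaps;
- one maximizer of $v_i^s$ for each kept state.

This takes $O(NTn\log(Ad))$ bits. The program (7) then has public rational coefficients, and all players select the same solution by a fixed rule. The repairs in Lemma 4 and the output (4) are also determined by the broadcast data.

Finally, $m=\mathrm{poly}(N/\epsilon)\cdot\ln A$ and $K+d=O(N^3\epsilon^{-4}\log(N/\epsilon))$. Substituting into $T$ and $n$ gives both bounds. ∎

**Proof of Theorem 3.** The construction combines a long elimination chain, as in Wu et al. (2022), with a tree-shaped instance, as in the swap regret lower bounds of Dagan et al. (2024) and Peng & Rubinstein (2024).

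*The game.* Take a complete binary tree of depth $D$, and number its leaves $1,\dots,L$ from left to right, where $L=2^D$. Let $I_b$ be the interval of leaves under a vertex $b$. Let $b0$ and $b1$ be its left and right children.

Give each vertex its own bundle of $M=\lceil6L/\xi\rceil$ actions. This is possible because $2LM\le A$. Independently for each $b$, choose a uniformly random *special* action $z_b$ in its bundle. Treat any unused actions as additional non-special actions of a leaf.

For $t\in[L]$, call $z_b$ *raised at $t$* if $t\in I_b$. The other actions of an internal vertex $b$ are raised at $t$ if $t\in I_{b0}$. The other actions of a leaf are never raised. For an action $a$ of vertex $b$, put
$$
h_t(a)=|b|+(D+1)\cdot\mathbb 1[a\text{ is raised at }t].
$$
Assign each action a stage. Non-special actions have $\tau(a)=1$. For an internal vertex, $\tau(z_b)=\min I_{b1}$. For leaf $t$, $\tau(z_t)=t+1$. The game is symmetric, and playing $a$ against $a'$ pays
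$$
h_{\min\{\tau(a'),L\}}(a)/(2D+1).
$$

*The only $\epsilon$-WSCE is $(z_L,z_L)$.* Each action $a\ne z_L$ has a replacement $\phi(a)$ with $h_t(\phi(a))\ge h_t(a)+1$ for all $t\in[\tau(a),L]$:

- For a non-special action of an internal vertex $b$, take $z_{b0}$. It is one level deeper and is raised at the same times.
- For $z_b$ with $b$ internal, take $z_{b1}$. It is one level deeper, and from time $\min I_{b1}$ onward it is raised at the same times.
- For an action of a leaf, take the root's special action. On the relevant range, the two values are $D$ and $D+1$.

In an $\epsilon$-WSCE, take a recommended action of smallest stage over both players. If it is not $z_L$, its replacement gains at least $1/(2D+1)>\epsilon$ against every action recommended to the opponent. So it is $z_L$. Since $z_L$ is the only action of stage $L+1$, both players always receive $z_L$.

*The algorithm cannot find $z_L$.* The stage of $z_b$ depends only on $b$. Moreover, $h_t$ is determined by the special actions of stage at most $t+1$.

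Consider a simulated run. In the $j$-th evaluation, compute payoffs as though every opposing special action of stage greater than $j$ had stage $1$. This answer depends only on special actions of stage at most $j+1$. The $j$-th requested profile is therefore independent of all special actions of stage greater than $j$.

Each of its two strategies puts expected mass at most $1/M$ on those actions. By Markov's inequality, all simulated answers are $\xi$-accurate except with probability $2L/(\xi M)\le1/3$. Let the actual oracle give the simulated answer when it is accurate, and the exact answer otherwise. The two runs agree except with probability $1/3$.

After at most $L-1$ evaluations, the simulated output is independent of $z_L$. It is correct with probability at most $1/M\le1/6$. The actual success probability, averaged over the random game, is thus at most $1/2$. Some fixed game attains this bound. ∎
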